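# On the prevention of blow-up by a singular clock in a class of coupled systems with maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two differential inclusions in a Hilbert space, one differentiated with respect to a continuous clock $\rho$ and the other with respect to time, in which each unknown controls the maximal monotone operator of the other. The operators are parabolic, with a skew-symmetric bilinear coupling satisfying Navier–Stokes type estimates of order $\theta\in(0,1)$. Such systems can blow up when $\rho(t)=t$. If $\rho$ is the inverse of an $\alpha$-stable subordinator, we prove that every system of the class is almost surely globally well posed, for given data of any size, if and only if $\alpha\le1-\theta$. When the multivalued terms are absent, we also obtain global solutions for deterministic clocks of small dimension. As a consequence, three-dimensional magnetohydrodynamics with equal positive viscosity and resistivity has global smooth solutions almost surely once one Elsässer field runs on Brownian local time, or on the running maximum of $t+\varepsilon W_t$ for any $\varepsilon>0$. Existence of optimal controls in compact control sets follows.

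2020 *Mathematics Subject Classification.* Primary: 34G25; Secondary: 35Q35, 47H05, 49J27, 60G51.

*Key words and phrases.* Differential inclusion, maximal monotone operator, singular clock, subordinator, blow-up, optimal solution.

## 1. Introduction and background material

This paper takes up the system with two clocks introduced by Abdi and Saïdi [1]. By a *clock* we mean a continuous nondecreasing map $\rho$ on $I:=[0,T]$ with $\rho(0)=0$. In [1], one inclusion is differentiated with respect to $\rho$ and another with respect to time. Existence is proved there for ball-compact domains and minimal sections of linear growth, and for $\rho(t)=t$ prescribed controls are allowed to act inside the operators.

We ask what the difference between the two clocks does to the dynamics. To this end we close the loop, so that each unknown controls the operator of the other:

$$
\begin{cases}
-\dfrac{du}{d\rho}(t)\in B_1\big(x(t)+y_1(t)\big)u(t)+f_0(t,x(t),u(t))+\displaystyle\int_0^t f_1(t,s,x(s),u(s))\,d\rho(s) & d\rho\text{-a.e.},\\[2mm]
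-\dot x(t)\in B_2\big(u(t)+y_2(t)\big)x(t)+f_2(t,x(t),u(t)) & \text{a.e.},\\[1mm]
(u(0),x(0))=(u_0,x_0).
\end{cases}\tag{1.1}
$$

Here $y_1,y_2$ are external controls and $B_i(y)=S+\partial\psi_i+K_i(y)$. The operator $S$ is positive and self-adjoint, and $\psi_i$ is a convex function compatible with $S$. The operator $K_i(y)$ is skew-symmetric, linear in $y$, and has an order $\theta\in(0,1)$ in the sense of $(H_2)$ below. The transport term $y\cdot\nabla$ in three dimensions has $\theta=1/2$.

The difficulty is that the system is supercritical. The energy controls $\int\|S^{1/2}u\|^2d\rho$, while continuing a solution requires a bound on $\int\|S^{1/2}u\|^p dt$, with $p=2/(1-\theta)>2$. For $\rho(t)=t$ and $\theta=1/2$ this is the familiar gap in the Navier–Stokes theory.

Our first result is that a singular clock closes this gap, with an exact threshold. Let $\rho$ be the inverse of a subordinator with Laplace exponent $\Phi$. If $\Phi(\lambda)=O(\lambda^{1-\theta})$ at infinity, then for any given data (1.1) has a unique global solution almost surely (Theorem 2.3). If $\Phi(\lambda)\asymp\lambda^\alpha$ with $1-\theta<\alpha\le1$, an autonomous unforced system of the class, with a cone constraint, blows up with probability as close to one as we wish (Theorem 2.4). For $\theta=1/2$, Brownian local time is exactly the borderline case, and it lies on the good side.

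Our second result involves no randomness. Suppose that $\psi_i=0$, that $x_0\in D(S)$, and that $d\rho$ gives mass at least $c_0r^\alpha$ to intervals of small radius $r$ centered on its support. If $\alpha<(1-\theta)(2-\theta)/(2+\theta)$, the solution is global for all such data (Theorem 2.6). We do not know whether this second threshold is optimal.

The Elsässer form of magnetohydrodynamics (MHD) with equal viscosity and resistivity is a case of (1.1). We obtain global smooth solutions in three dimensions for large data, with the viscosity and the nonlinearity unchanged, for random clocks arbitrarily close to $t$ (Corollary 3.1). No global regularity is asserted for the usual equations, where $\rho(t)=t$.

Coupled inclusions with state-dependent operators are studied in [4, 9, 18] on a single clock, under linear growth conditions that exclude differential operators. Those papers and [1] allow moving domains, which we do not treat. Our local theory is of the type developed in [16, 19], and regularity criteria involving one Elsässer field appear in [11].

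Among results on the prevention of blow-up, transport noise gives global solutions of three-dimensional fluid equations with high probability [3, 10], and Itô noise can do so through its damping effect [6]. Random modulation of the dispersion is used in [8], and random splitting of finite-dimensional fluid models in [2]. The mechanism here is different: it gives probability one for arbitrarily small noise and keeps an exact energy identity for each field. We are not aware of an earlier use of a second clock for this purpose.

Three ideas are borrowed. The integrability criterion for stable integrals [13, 17] underlies Theorem 2.3. The example in Theorem 2.4 is a delayed cascade in the spirit of [14, 21]. Lemma 2.5 combines the frequency splitting behind the fractional time estimate of [15] with differentiation in time for a steady drift, as in [20].

Section 2 contains the three theorems on (1.1). Section 3 treats MHD and a minimization problem. We first fix the notation.

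Let $H$ be a real separable Hilbert space, and let $S$ be self-adjoint with $S\ge I_H$. Put $\|v\|_s=\|S^{s/2}v\|$ and $V=D(S^{1/2})$. Denote by $P_n$ the spectral projection of $S^{1/2}$ on $[0,n]$. We fix $\theta\in(0,1)$ and set $p=2/(1-\theta)$. The letter $C$ denotes constants that may change from line to line.

A map $v$ is *regular for a clock* $\mu$ if $v\in\mathcal C(I,V)\cap L^2(I,D(S),d\mu)$ and $v(t)=v(0)+\int_0^t\frac{dv}{d\mu}d\mu$ with $\frac{dv}{d\mu}\in L^2(I,H,d\mu)$. In a *solution* of (1.1), $u$ is regular for $\rho$ and $x$ is regular for the clock $t$.

**Lemma 1.1.** [7, Chapters II and III] *Let $\psi:H\to[0,+\infty]$ be convex and lower semicontinuous, with*
$$\psi(0)=0,\qquad \psi\big((I_H+\lambda S)^{-1}v\big)\le\psi(v)\quad(v\in H,\ \lambda>0).\tag{1.2}$$

(1) *The operator $S+\partial\psi$ is the subdifferential of $\frac12\|\cdot\|_1^2+\psi$.*

(2) *For $v_0\in V\cap D(\psi)$ and $g\in L^2(I,H)$, the problem $-\dot v\in Sv+\partial\psi(v)+g$, $v(0)=v_0$, has a unique solution. It depends continuously on $g$ in $\mathcal C(I,H)$, and $\|\dot v\|_{L^2}^2\le\|g\|_{L^2}^2+\|v_0\|_1^2+2\psi(v_0)$.*

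(3) *If $A,B$ are maximal monotone, $D(A)\subset D(B)$, and their minimal sections satisfy $\|B^0v\|\le\frac12\|A^0v\|+C\|v\|$ on $D(A)$, then $A+B$ is maximal monotone.*

For $v\in D(S)$ and $\xi\in\partial\psi(v)$, condition (1.2) gives $\langle\xi,v\rangle\ge0$ and $\langle\xi,v-(I_H+\lambda S)^{-1}v\rangle\ge0$. Dividing by $\lambda$ and letting $\lambda\to0$ yields
$$\langle\xi,Sv\rangle\ge0.\tag{1.3}$$
In particular, the solution in (2) belongs to $L^2(I,D(S))$, and is therefore regular.

Let $(\tau_\sigma)_{\sigma\ge0}$ be a strictly increasing subordinator with $\mathbb Ee^{-\lambda\tau_\sigma}=e^{-\sigma\Phi(\lambda)}$, and let $(\mathcal G_\sigma)$ be its usual filtration. Its *inverse* $\rho(t)=\inf\{\sigma:\tau_\sigma>t\}$ is a clock, and $\rho(t)\le\sigma$ if and only if $t\le\tau_\sigma$.

**Lemma 1.2.** [5] (1) *For $\delta,r>0$,*
$$\mathbb P(\tau_\delta\ge r)\le2\delta\Phi(1/r),\qquad \mathbb P(\tau_\delta\le r)\le e^{1-\delta\Phi(1/r)}.$$

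(2) *If $\Phi(\lambda)=o(\lambda)$ at infinity, then $\tau$ is the sum of its jumps. For every nonnegative predictable process $h$,*
$$\mathbb P\Big(\sum_\sigma h_\sigma\Delta\tau_\sigma>1\Big)\le2\,\mathbb E\int_0^\infty\Phi(h_\sigma)\,d\sigma.$$

These bounds follow from Markov's inequality, the inequality $\min(1,r)\le2(1-e^{-r})$ and, for (2), the compensation formula applied to $\sum\min(1,h_\sigma\Delta\tau_\sigma)$.

**Lemma 1.3.** [12, Lemma 7.1.1] *Let $0\le\beta<1$. If $w\ge0$ is integrable on $I$ and $w(t)\le C+C\int_0^t(t-r)^{-\beta}w(r)dr$ on $I$, then $w$ is bounded.*

## 2. Main results

We make the following assumptions, for $i=1,2$.

$(H_1)$ The function $\psi_i:H\to[0,+\infty]$ is convex and lower semicontinuous, and satisfies (1.2).

$(H_2)$ The form $b_i$ is trilinear on $V\times V\times V$, with $b_i(y,v,w)=-b_i(y,w,v)$. Whenever the right-hand side is finite,
$$|b_i(y,v,w)|\le c\|y\|\,\|v\|_1\|w\|_1^{1-\theta}\|w\|_2^\theta,\tag{a}$$
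$$|b_i(y,v,w)|\le c\|y\|_\theta\|v\|_1\|w\|_1,\tag{b}$$
$$|b_i(y,v,w)|\le c\|y\|_1\|v\|_{1+\theta}\|w\|.\tag{c}$$

$(H_3)$ The $H$-valued maps $f_0,f_1,f_2$ are Borel, $m$-Lipschitz in $(x,u)\in H\times H$, and bounded by $m$ at $(x,u)=0$. The controls $y_i:I\to V$ are $m$-Lipschitz and bounded by $m$. Finally, $u_0\in V\cap D(\psi_1)$ and $x_0\in V\cap D(\psi_2)$.

Define $K_i(y)$ by $\langle K_i(y)v,w\rangle=b_i(y,v,w)$, using (c). For $y\in V$, the operator $B_i(y)=S+\partial\psi_i+K_i(y)$ is maximal monotone. Indeed, a maximal monotone extension of $K_i(y)$ coincides with it on the dense subspace $D(S)$, and Lemma 1.1(3) applies by (c), interpolation and (1.3).

We start with a single inclusion, and drop the index $i$.

**Lemma 2.1.** *Assume $(H_1)$-$(H_2)$. Let $\mu$ be a clock, $y:I\to V$ a bounded Borel map, $g\in L^2(I,H,d\mu)$ and $v_0\in V\cap D(\psi)$. Then*
$$-\frac{dv}{d\mu}\in B(y)v+g,\qquad v(0)=v_0,$$
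*has a unique regular solution. With $C=C(c,\theta)$, one has $d\mu$-a.e.*
$$\frac d{d\mu}\|v\|^2+\|v\|_1^2\le\|g\|^2,\tag{2.1}$$
$$\frac d{d\mu}\|v\|_1^2+\|v\|_2^2\le C\big(\|y\|_1^p\|v\|_1^2+\|g\|^2\big).\tag{2.2}$$
*If $\bar v$ is the solution for other data $\bar y,\bar g$, then*
$$\frac d{d\mu}\|v-\bar v\|^2\le C\big(\|\bar v\|_1^{2-2\theta}\|\bar v\|_2^{2\theta}\|y-\bar y\|^2+\|g-\bar g\|^2\big).\tag{2.3}$$

*Proof.* The change of variable $\sigma=\mu(t)$ reduces the problem to $\mu(t)=t$. Testing with $v$ gives (2.1). Testing with $Sv$, and using (1.3) and (c), gives
$$\tfrac12\tfrac d{dt}\|v\|_1^2+\|v\|_2^2\le c\|y\|_1\|v\|_1^{1-\theta}\|v\|_2^{1+\theta}+\|g\|\|v\|_2.$$
Young's inequality yields (2.2). For $w=v-\bar v$, monotonicity and skew-symmetry give
$$\tfrac12\tfrac d{dt}\|w\|^2+\|w\|_1^2\le|b(y-\bar y,w,\bar v)|+\|g-\bar g\|\|w\|.$$
By (a), this implies (2.3), and hence uniqueness.

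For existence, replace $K(y)$ by the bounded skew-symmetric operator $P_nK(y)P_n$. Lemma 1.1 and the contraction principle give a solution $v_n$, which satisfies (2.1)-(2.2). For $k\ge n$ and $w=v_n-v_k$, estimate (b) yields
$$\tfrac12\tfrac d{dt}\|w\|^2\le|b(y,P_nv_k,P_nw)-b(y,P_kv_k,P_kw)|\le\frac Cn\|v_k\|_2\|w\|_2.$$
Thus $v_n$ converges in $\mathcal C(I,H)$ to some $v$, and is bounded in $L^2(I,D(S))$. By interpolation and (c), $P_nK(y)P_nv_n\to K(y)v$ in $L^2(I,H)$. Lemma 1.1(2) shows that $v$ is the required solution. □

Let $\Pi_N$ be the projection in $H$ onto the closed convex set $\{y:\|y\|_1\le N\}$. It is nonexpansive, and $\|\Pi_Ny\|_1\le\min(N,\|y\|_1)$. The *truncated system* is (1.1) with the operators $B_1(\Pi_Nx+y_1)$ and $B_2(\Pi_Nu+y_2)$.

**Proposition 2.2.** *Assume $(H_1)$-$(H_3)$, and let $\rho$ be a clock with $\rho(T)\le L$.*

(1) *Problem (1.1) has at most one solution.*

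(2) *The truncated system has a unique solution $(u^N,x^N)$, and*
$$\sup_I\big(\|u^N\|^2+\|x^N\|^2\big)+\int_0^T\|u^N\|_1^2\,d\rho\le E_L.\tag{2.4}$$

(3) *For each $R>0$ there is $M(R,L)$ such that, for every $T'\le T$,*
$$\int_0^{T'}\|u^N\|_1^p\,dt\le R\quad\Longrightarrow\quad\sup_{[0,T']}\big(\|u^N\|_1+\|x^N\|_1\big)\le M(R,L).$$

*The constants $E_L$ and $M(R,L)$ are independent of $N$, and depend on the clock only through $L$.*

*Proof.* Write $F_1,F_2$ for the total perturbations in the two inclusions, and put $d\mu=dt+d\rho$. By $(H_3)$, each $F_i(t)$ has linear growth and is Lipschitz in $(u,x)$, for the supremum norm on $[0,t]$.

Start from the constant pair $(u_0,x_0)$. Define $(u_{n+1},x_{n+1})$ by Lemma 2.1, with the truncated arguments of $B_i$ and the perturbations evaluated at $(u_n,x_n)$. By (2.1), the functions $Y_n(t)=1+\sup_{[0,t]}(\|u_n\|^2+\|x_n\|^2)$ satisfy
$$Y_{n+1}(t)\le C+C\int_0^tY_n\,d\mu.$$
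They are therefore bounded independently of $n$ and $N$. By (2.2), the iterates with $n\ge1$ are bounded in $\mathcal C(I,V)$, and in $L^2(D(S))$ for their respective clocks, by a constant depending on $N$.

Put $D_n(t)=\sup_{[0,t]}(\|u_{n+1}-u_n\|^2+\|x_{n+1}-x_n\|^2)$. From (2.3) and Hölder's inequality,
$$D_{n+1}(t)^{p/2}\le C_N\int_0^tD_n^{p/2}\,d\mu.$$
Hence the iterates converge uniformly in $H$, and by (2.3) the limit solves the truncated system. The same inequality proves uniqueness. This also gives (1), since any two solutions of (1.1) solve the truncated system for large $N$.

Estimate (2.4) follows from (2.1). For (3), apply (2.2) and Gronwall's lemma first to $x^N$ and then to $u^N$. □

We can now prove the main theorem.

**Theorem 2.3.** *Assume $(H_1)$-$(H_3)$, with deterministic data. Let $\rho$ be the inverse of a strictly increasing subordinator whose Laplace exponent satisfies*
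$$\Phi(\lambda)=O(\lambda^{1-\theta})\quad\text{as }\lambda\to\infty.$$
*Then, almost surely, (1.1) has a unique solution on $I$.*

*Proof.* **Part 1: A predictable integrand.** Fix $L,N>0$, and set
$$h_\sigma=\|u^N(\tau_{\sigma-})\|_1^p\quad\text{if }0<\sigma\le L\text{ and }\tau_{\sigma-}\le T,\qquad h_\sigma=0\quad\text{otherwise}.$$
The restriction of $u^N$ to $[0,\tau_\sigma\wedge T]$ depends only on the stopped clock $\rho\wedge\sigma$, which is $\mathcal G_\sigma$-measurable. The dependence is measurable, by the iterative construction above. Thus $h$ is adapted. It is also left-continuous, so it is predictable.

Since $p(1-\theta)=2$, estimate (2.4) for the clock $\rho\wedge L$ gives the pathwise bound
$$\int_0^Lh_\sigma^{1-\theta}d\sigma=\int_0^{T\wedge\tau_L}\|u^N\|_1^2\,d\rho\le E_L.\tag{2.5}$$

**Part 2: Passage from $d\rho$ to $dt$.** The subordinator is the sum of its jumps. Hence almost every $t$ lies in an interval $(\tau_{\sigma-},\tau_\sigma)$, on which $\rho$ and $u^N$ are constant. On the event $\{\rho(T)<L\}$, it follows that
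$$\int_0^T\|u^N\|_1^p\,dt\le\sum_\sigma h_\sigma\Delta\tau_\sigma.$$
Put
$$\chi(R)=\sup_{r\ge0}\frac{\Phi(r/R)}{1+r^{1-\theta}}.$$
We have $\Phi(\lambda)\le C(1+\lambda^{1-\theta})$ for all $\lambda$. Separating $r\le\sqrt R$ from $r>\sqrt R$ gives, for $R\ge1$,
$$\chi(R)\le\Phi(R^{-1/2})+CR^{-(1-\theta)/2},$$
so $\chi(R)\to0$. Lemma 1.2(2), applied to $h/R$, and (2.5) yield
$$\mathbb P\Big(\int_0^T\|u^N\|_1^p\,dt>R,\ \rho(T)<L\Big)\le2\chi(R)(L+E_L).\tag{2.6}$$

**Part 3: Removal of the truncation.** Given $R$, choose $N>M(R,L)$. If $\rho(T)<L$ and the integral in (2.6) is at most $R$, then $(u^N,x^N)$ solves (1.1), by Proposition 2.2(3). So the probability that $\rho(T)<L$ and (1.1) has no solution is at most $2\chi(R)(L+E_L)$. Let $R\to\infty$, and then $L\to\infty$. □

The exponent $1-\theta$ cannot be increased.

**Theorem 2.4.** *Let $1-\theta<\alpha\le1$, and let $\rho$ be the inverse of a subordinator such that $\Phi(\lambda)/\lambda^\alpha$ lies between two positive constants for $\lambda\ge1$. For any $T,\varepsilon>0$, there are deterministic data satisfying $(H_1)$-$(H_3)$ for which (1.1) has no solution on $I$ with probability at least $1-\varepsilon$.*

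*In this example the maps $f_j$ and the controls vanish, $S$ has compact resolvent, and $u_0,x_0$ are unit eigenvectors of $S$.*

*Proof.* **Part 1: The system.** Let $\eta>0$ be small, and let $n_0$ be a large even integer. Let $H$ have an orthonormal basis $(e_n)_{n\ge n_0}$, and write $v[n]=\langle v,e_n\rangle$. Quantities with index below $n_0$ are taken to be zero in the system. Put $\ell_n=2^{-n}$ and
$$\kappa_n=\begin{cases}\ell_n^{-\alpha},&n\text{ even},\\ \ell_n^{-1},&n\text{ odd},\end{cases}\qquad\lambda_n=\kappa_n\ell_n^{3\eta},\qquad M_n=\ell_n^{-\eta}.$$
Let $Se_n=\lambda_ne_n$, and let $\psi_1=\psi_2$ be the indicator function of the cone $\{v:v[n]\ge0\text{ for all }n\}$. Then $(H_1)$ holds. Define
$$b_i(y,v,w)=\sum_n\kappa_n\big(y[n+1]-M_ny[n-1]\big)\big(v[n+2]w[n]-v[n]w[n+2]\big),$$
where the sum runs over even $n$ for $i=1$ and over odd $n$ for $i=2$.

By the Cauchy–Schwarz inequality, (a) and (c) follow from
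$$\kappa_nM_n\le C\lambda_n^{1+\theta/2},\qquad\kappa_nM_n\le C\lambda_{n\pm1}^{1/2}\lambda_n^{(1+\theta)/2}.\tag{2.7}$$
The geometric mean of these two bounds, with weights $1-\theta$ and $\theta$, gives (b).

Compare the powers of $1/\ell_n$ at $\eta=0$. The first bound in (2.7) holds with room to spare. The second requires $2\alpha<1+\alpha(1+\theta)$ for even $n$, which is true. For odd $n$ it requires $2<\alpha+1+\theta$, which is our hypothesis. We may therefore fix $\eta\in(0,\alpha/3)$ so that $(H_2)$ holds. The constants below do not depend on $n_0$.

Take $u_0=e_{n_0}$ and $x_0=e_{n_0+1}$. We seek $u$ supported on even indices and $x$ on odd indices. Put $z_n=u[n]+x[n]$ and $r_n=\kappa_n(z_{n+1}-M_nz_{n-1})$. The *own clock* of an index is $\rho$ if it is even and $t$ if it is odd. A prime denotes differentiation in that clock. System (1.1) becomes
$$z_k'=-\lambda_kz_k+r_{k-2}z_{k-2}-r_kz_{k+2}+\xi_k,\qquad z_k,\xi_k\ge0,\quad z_k\xi_k=0.\tag{2.8}$$

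**Part 2: The stages.** We construct a solution in stages $n=n_0,n_0+1,\dots$, starting at $t_{n_0}=0$. During stage $n$, only $z_n,\dots,z_{n+3}$ may be nonzero. For $k=n,n+1$, write $(z_k,z_{k+2})=a_k(\cos\phi_k,\sin\phi_k)$. The stage begins at time $t_n$ with $\phi_n\le\pi/4$ and $\phi_{n+1}=0$. It is governed by the locally Lipschitz system
$$\phi_k'=r_k^+-(\lambda_{k+2}-\lambda_k)\sin\phi_k\cos\phi_k,\qquad a_k'=-(\lambda_k\cos^2\phi_k+\lambda_{k+2}\sin^2\phi_k)a_k.\tag{2.9}$$
The stage ends at the time $t_{n+1}$ when $\phi_n=\pi/2$, and the next stage then begins. We say that it *fails*, and we stop, if by then $\phi_{n+1}$ reaches $\pi/4$ or one of $a_n,a_{n+1}$ reaches $1/2$. Note that $a_n,a_{n+1}$ are the norms of $u$ and $x$ in some order, and are at most $1$.

Until the stage ends or fails, $r_n=\kappa_nz_{n+1}\ge\kappa_n/(2\sqrt2)$. For large $n_0$, therefore,
$$\phi_n'\ge\kappa_n/4,\qquad\phi_{n+1}\ge0,\qquad\phi_{n+1}'\le\kappa_{n+1}.\tag{2.10}$$
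Let $s_n$ be the first time at which $\tan\phi_n=M_{n+1}$. Before $s_n$ we have $r_{n+1}\le0$ and $\phi_{n+1}=0$. After $s_n$ we have $r_{n+1}\ge0$. Moreover,
$$r_{n-2}=0,\qquad r_{n-1}\ge0,\qquad r_{n+2}\le0,\qquad r_{n+3}\le0.$$
These signs show that (2.9) gives a solution of (2.8). The only multipliers that may be nonzero are
$$\xi_{n-1}=r_{n-1}z_{n+1},\qquad\xi_{n+4}=-r_{n+2}z_{n+2},\qquad\xi_{n+5}=-r_{n+3}z_{n+3},$$
and, before $s_n$, $\xi_{n+3}=-r_{n+1}z_{n+1}$.

By (2.10), the stage lasts at most $7/\kappa_n$ in the own clock of $n$. Its part after $s_n$ lasts at most $4\ell_n^\eta/\kappa_n$ in that clock.

**Part 3: With high probability no stage fails.** Let $s$ be one of the times $t_n,s_n$, set equal to $+\infty$ if it is not reached. Then $\rho(s)$ is a stopping time, because $\{\rho(s)\le\sigma\}=\{s\le\tau_\sigma\}$. By the strong Markov property, on $\{s<\infty\}$ the increment
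$$\Theta(s,\delta)=\tau_{\rho(s)+\delta}-\tau_{\rho(s)}$$
has the law of $\tau_\delta$. Put $\delta_n=\ell_n^{(1-\eta)\alpha}$, and consider the conditions
$$7\ell_n<\Theta(t_n,\delta_n)<\ell_n^{1-2\eta},\tag{2.11}$$
$$\Theta(s_n,4\ell_n^{\alpha+\eta})<\ell_n/4\quad(n\text{ even}),\qquad\Theta(s_n,\ell_n^\alpha/4)>4\ell_n^{1+\eta}\quad(n\text{ odd}).\tag{2.12}$$
By Lemma 1.2(1), the probability that the relevant time is reached and its condition is violated is at most $C\ell_n^{\eta\alpha}$. For large $n_0$, with probability at least $1-\varepsilon$, no condition is violated. We work on this event.

First, $\phi_{n+1}$ does not reach $\pi/4$ during stage $n$. If $n$ is even, $u$ is constant on $[s_n,\tau_{\rho(s_n)}]$, so $r_{n+1}=0$ and $\phi_{n+1}=0$ there. By (2.12), the rest of the stage takes time at most $\ell_n/4$. If $n$ is odd, (2.12) shows that $\rho$ increases by at most $\ell_n^\alpha/4$ after $s_n$ during the stage. In both cases (2.10) gives $\phi_{n+1}\le1/2<\pi/4$.

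Next, $\rho\le\rho(t_n)+\delta_n$ throughout stage $n$. For even $n$ this follows from $7\ell_n^\alpha\le\delta_n$, and for odd $n$ from the lower bound in (2.11). Hence the stage is over by time $\tau_{\rho(t_n)}+\ell_n^{1-2\eta}$, and
$$\tau_{\rho(t_{n+1})}\le\tau_{\rho(t_n)}+\ell_n^{1-2\eta}.$$
One of the two preceding stages is even, so $\rho(t_n)>\rho(t_{n-2})$, and thus $t_n\ge\tau_{\rho(t_{n-2})}$. For the first two stages use $\tau_0=0$ instead. It follows that stage $n$ takes time at most
$$\ell_{n-2}^{1-2\eta}+\ell_{n-1}^{1-2\eta}+\ell_n^{1-2\eta}\le7\ell_n^{1-2\eta}.$$

By (2.9), during the stage $\log\|u\|$ decreases by at most $C\ell_n^{-\alpha+3\eta}\delta_n\le C\ell_n^\eta$. Likewise $\log\|x\|$ decreases by at most $C\ell_n^{-1+3\eta}\ell_n^{1-2\eta}=C\ell_n^\eta$. For large $n_0$, the total decrease is less than $\log2$. Thus no stage fails, and
$$\sup_nt_n\le7\sum_{n\ge n_0}\ell_n^{1-2\eta}<T.$$
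Finally,
$$\|u(t_n)\|_1^2+\|x(t_n)\|_1^2\ge\lambda_{n+1}/4\to\infty.$$
By uniqueness on each $[0,t_n]$, there is no solution on $I$. □

The choice $\Phi(\lambda)=\lambda$ in Theorem 2.4 gives blow-up for $\rho(t)=t$. For $\Phi(\lambda)=\lambda^\alpha$, the two theorems show that almost sure global solvability of the whole class is equivalent to $\alpha\le1-\theta$.

The exceptional event in Theorem 2.3 may depend on the data. A single clock that works for all data needs another argument, since $\|u\|_1$ might peak just as the clock stops. The next lemma limits such peaks. Its constant depends only on the norm of the control in $H$.

**Lemma 2.5.** *Assume $(H_2)$. Let $A=S+K(y)$, with $y\in V$ and $\|y\|\le R$, and put $\gamma=(2+\theta)/4$. Then*
$$\|e^{-tA}v_0\|_1\le C(c,\theta,R)\,t^{-\gamma}\|v_0\|\qquad(t>0,\ v_0\in H).$$

*Proof.* Put $\beta=2+\theta$, and let $v\in D(A^2)$. For real $n>0$, estimate (a) gives
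$$\|P_nAv\|^2=\langle Av,P_nAv\rangle\le Cn^{1+\theta}\|v\|_1\|P_nAv\|,$$
where we used that $P_n=0$ for $n<1$. Also $\|Av-P_nAv\|\le\|Av\|_1/n$. Optimizing in $n$, we get
$$\|Av\|\le C\|v\|_1^{1/\beta}\|Av\|_1^{1-1/\beta}.\tag{2.13}$$

By density, we may assume that $v_0\in D(A^2)$. Put $v(t)=e^{-tA}v_0$ and $e(t)=\|Av(t)\|^2$. Skew-symmetry gives
$$e'=-2\|Av\|_1^2,\qquad\int_0^\infty\|v\|_1^2\,dt\le\tfrac12\|v_0\|^2.$$
Suppose that $e(t)>0$. On $[0,t]$, inequality (2.13) reads
$$1\le C\big(\|v\|_1^2\big)^{1/\beta}\big(-e'\,e^{-\beta/(\beta-1)}\big)^{1-1/\beta}.$$
Integrating and using Hölder's inequality gives $t\le C\|v_0\|^{2/\beta}e(t)^{-1/\beta}$. Hence $\|Av(t)\|\le Ct^{-\beta/2}\|v_0\|$. The result follows from $\|v\|_1^2=\langle Av,v\rangle$. □

**Theorem 2.6.** *Assume $(H_1)$-$(H_3)$, with $\psi_1=\psi_2=0$ and $x_0\in D(S)$. Let $\Gamma$ be the support of $d\rho$. Suppose that, for some $c_0>0$,*
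$$d\rho([t-r,t+r])\ge c_0r^\alpha\quad(t\in\Gamma,\ 0<r\le1),\qquad0<\alpha<\frac{(1-\theta)(2-\theta)}{2+\theta}.\tag{2.14}$$
*Then (1.1) has a unique solution on $I$.*

*Proof.* It suffices to bound $\int_0^{T'}\|u\|_1^pdt$ by a constant $R$ independent of $T'$, for any solution on $[0,T']\subset I$. Indeed, we then take $N>M(R,\rho(T))$ larger than $\|u_0\|_1+\|x_0\|_1$. By Proposition 2.2(3) and continuity, $\|u^N\|_1+\|x^N\|_1$ never reaches $N$.

Such a solution satisfies (2.4), so $F_1$ and $F_2$ are bounded in $H$. All constants below are independent of $T'$.

Put $a=\alpha\gamma$. Condition (2.14) says that
$$a<\frac{1-\theta/2}{p}<\frac12.\tag{2.15}$$
Fix $q$ with $p<q<1/a$. For a map $g$ on $[0,T']$, extended by zero, define
$$[g]_h=\sup_t\Big(\frac1h\int_t^{t+h}\|g(r)\|^qdr\Big)^{1/q}.$$
Covering by intervals gives $[g]_h\le(1+\ell/h)^{1/q}[g]_\ell$.

The function $\ell\mapsto1+[S^{1/2}u]_\ell$ is continuous, bounded and at least $1$ on $(0,1]$. We can therefore choose $\ell\in(0,1]$ such that
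$$U:=1+[S^{1/2}u]_\ell\qquad\text{satisfies}\qquad\ell^{1-\theta/2}U^p=1.\tag{2.16}$$

**Part 1: The map $x$ is nearly constant on intervals shorter than $\ell$.** Put $g=K_2(u+y_2)x+F_2$, so that
$$x(t)=e^{-tS}x_0-\int_0^te^{-(t-r)S}g(r)\,dr.$$
Recall that $\|e^{-rS}v\|_s\le Cr^{-s/2}\|v\|$. By (c) and Lemma 1.3, the number $X=1+\sup\|x\|_{1+\theta}$ is finite. By (c) again, $[g]_\ell\le CUX$.

Apply the variation of constants formula on $[(t-h)^+,t]$, with $h\le1$. Since $q>p$ and $(1+\theta)/2=1-1/p$, Hölder's inequality gives
$$X\le Ch^{-(1+\theta)/2}+Ch^{1/p}[g]_h.$$
Take $h=\varepsilon U^{-p}$, so that $h\ge\varepsilon\ell$. The last term is at most $C\varepsilon^{1/p}(1+1/\varepsilon)^{1/q}X$, which is at most $X/2$ for a small fixed $\varepsilon$. Hence $X\le CU^{p-1}$, and
$$[g]_\ell\le CU^p=C\ell^{-1+\theta/2}.$$

Now let $0<h\le\ell$, and estimate $\|x(t+h)-x(t)\|_\theta$ from the same formula. The initial datum contributes at most $Ch^{1-\theta/2}$. The times $r>t-h$ contribute at most $Ch^{1-\theta/2}[g]_h$, by Hölder's inequality. For the remaining times we use
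$$\|(e^{-hS}-I_H)e^{-sS}v\|_\theta\le Chs^{-1-\theta/2}\|v\|.$$
The interval $[t-(k+1)h,t-kh]$, $k\ge1$, thus contributes at most $Ck^{-1-\theta/2}h^{1-\theta/2}[g]_h$. Summing, and noting that $1-\theta/2-1/q>1/2$, we find that $w=x+y_1$ satisfies
$$\|w(t+h)-w(t)\|_\theta\le C(h/\ell)^{1/2}\qquad(0<h\le\ell).\tag{2.17}$$

**Part 2: A pointwise bound on $u$.** If $t<\min\Gamma$, then $u(t)=u_0$. Otherwise put $t^-=\max(\Gamma\cap[0,t])$, so that $u(t)=u(t^-)$. Extend $\rho$ by zero to negative times, and define
$$\omega_h(t)=\rho(t^-)-\rho(t^--h),\qquad h_j=2^{-j}\ell.$$
Freeze the operator at $A=B_1(w(t^-))$. Then
$$\frac{du}{d\rho}+Au=-K_1\big(w-w(t^-)\big)u-F_1.$$
Apply the variation of constants formula in the clock $\rho$, on $[(t^--\ell)^+,t^-]$. By Lemma 2.5, the initial value contributes at most $C\omega_{h_0}(t)^{-\gamma}$ to $\|u(t)\|_1$. The term $F_1$ contributes at most $C$, since $\gamma<1$.

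Split the remaining integral over the intervals $J_j=[t^--h_j,t^--h_{j+1}]\cap I$. The $j$th piece equals $e^{-\omega_{h_{j+1}}(t)A}v_j$. Here $v_j$ is the final value of the solution on $J_j$ of
$$\frac{dv}{d\rho}+Av=-K_1\big(w-w(t^-)\big)u$$
that starts from zero. Testing with $v$, and using (b), (2.17) and (2.4), we get
$$\|v_j\|^2\le C2^{-j}\int_{J_j}\|u\|_1^2\,d\rho\le C2^{-j}.$$
Lemma 2.5 now yields
$$\|u(t)\|_1\le C+C\sum_{j\ge0}2^{-j/2}\omega_{h_j}(t)^{-\gamma}.\tag{2.18}$$

**Part 3: Averaging over the clock.** Let $h\le1$ and $0<r\le h/4$. Put
$$Z_r=\{t\ge\min\Gamma:\omega_h(t)<c_0r^\alpha\}.$$
If $t\in Z_r$, then $t-t^-<r$. Otherwise $(t^-,t^-+r]$ would carry no mass, and (2.14) would give $\omega_h(t)\ge c_0r^\alpha$.

Suppose that $t_1,t_2\in Z_r$ and $2r\le t_2-t_1\le h/2$. Then
$$[t_1^--r,t_1^-+r]\subset[t_2^--h,t_2^-],$$
which contradicts (2.14). Hence $Z_r$ meets each interval of length $h/2$ in a set of measure at most $2r$.

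Since $aq<1$, integration of the distribution function shows that the integral of $\omega_h^{-\gamma q}$ over such an interval is at most
$$Ch^{1-aq}+C\int_0^{h/4}r^{-aq}dr\le Ch^{1-aq}.$$
Thus $[\omega_{h_j}^{-\gamma}]_\ell\le Ch_j^{-a}$. Inserting this in (2.18) gives
$$U\le C+C\ell^{-a}\sum_{j\ge0}2^{-j(1/2-a)}\le C\ell^{-a}.$$
On the other hand, $U=\ell^{-(1-\theta/2)/p}$ by (2.16). In view of (2.15), $\ell$ is bounded below, and so $U\le C$. Therefore $\int_0^{T'}\|u\|_1^qdt\le(T+1)U^q\le C$, which gives the required bound. □

## 3. Magnetohydrodynamics and a problem in control theory

Let $\Omega$ be $\mathbb R^3$ or $\mathbb T^3$, and let $\nu>0$. Consider divergence-free fields $u,x$ on $\Omega$ satisfying
$$
\begin{cases}
\dfrac{du}{d\rho}+(x\cdot\nabla)u+\nabla\pi_1=\nu\Delta u,\\[2mm]
\partial_tx+(u\cdot\nabla)x+\nabla\pi_2=\nu\Delta x,\\[1mm]
(u(0),x(0))=(u_0,x_0).
\end{cases}\tag{3.1}
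$$
For $\rho(t)=t$, this is incompressible MHD with viscosity and resistivity $\nu$, velocity $(u+x)/2$ and magnetic field $(u-x)/2$. If moreover $u_0=x_0$, it is the Navier–Stokes system. Let $W$ be a standard Brownian motion, and put
$$\rho_\varepsilon(t)=\max_{s\le t}(s+\varepsilon W_s),\qquad\text{so that}\qquad\max_I|\rho_\varepsilon(t)-t|\le\varepsilon\max_I|W|.$$

**Corollary 3.1.** *Let $k\ge2$ be an integer, and let $u_0,x_0\in H^k(\Omega)$ be deterministic and divergence-free.*

(1) *Let $\rho=\rho_\varepsilon$ with $\varepsilon>0$, or let $\rho$ be the local time of $W$ at zero. Then, almost surely, (3.1) has for every $T$ a unique solution, and $u,x\in\mathcal C(I,H^k)$.*

(2) *The same conclusion holds for all such data if $\rho$ is a clock satisfying the mass bound in (2.14) with some $\alpha<3/10$.*

(3) *These solutions satisfy*
$$\|u(t)\|^2+2\nu\int_0^t\|\nabla u\|^2d\rho=\|u_0\|^2,\qquad\|x(t)\|^2+2\nu\int_0^t\|\nabla x\|^2ds=\|x_0\|^2.$$

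(4) *Suppose that the usual system, with $\rho(t)=t$, has a solution $(\bar u,\bar x)$ on $[0,T']$ with $T'>T$. If $\delta=\max_I|\rho(t)-t|\le T'-T$, then any solution of (3.1) with the same data satisfies*
$$\sup_I\big(\|u-\bar u\|+\|x-\bar x\|\big)\le C\delta^{1/2},$$
*with $C$ independent of $\rho$.*

*Proof.* Let $H$ be the space of divergence-free $L^2$ fields. Take $S=I_H-\nu\Delta$, $\psi_i=0$, $y_i=0$, $f_0=-u$, $f_1=0$, $f_2=-x$, and
$$b_i(y,v,w)=\int_\Omega(y\cdot\nabla)v\cdot w.$$
Apply Hölder's inequality to $(y,\nabla v,w)$ with the exponents $(2,2,\infty)$, $(3,2,6)$ and $(6,3,2)$. The Agmon and Sobolev inequalities then give (a), (b) and (c) with $\theta=1/2$.

The inverse of Brownian local time is a stable subordinator of index $1/2$. The inverse of $\rho_\varepsilon$ is the first passage process of $t+\varepsilon W_t$, whose Laplace exponent is
$$\Phi(\lambda)=\varepsilon^{-2}\big(\sqrt{1+2\varepsilon^2\lambda}-1\big)\le\sqrt{2\lambda}/\varepsilon.$$
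Existence and uniqueness in (1) and (2) follow from Theorems 2.3 and 2.6.

For the regularity, suppose that $u,x$ are bounded in $H^j$, with $1\le j<k$. We have
$$\|(y\cdot\nabla)v\|_{H^j}\le C\|y\|_{H^j}\|v\|_{H^{j+7/4}}.$$
Each equation, written in its own clock, is thus a linear heat equation in $H^j$ with a perturbation of order less than two. It has a solution continuous in $H^{j+1}$, which is the given one by Lemma 2.1. Induction completes (1) and (2). Testing with $u$ and $x$ gives (3).

For (4), the map $\tilde u=\bar u\circ\rho$ solves the first equation with drift $\bar x\circ\rho$. Both $\bar u$ and $\bar x$ are $1/2$-Hölder continuous in $H$. By (2.3), the function $D(t)=\sup_{[0,t]}(\|u-\tilde u\|^2+\|x-\bar x\|^2)$ satisfies
$$D(t)\le C\int_0^t(D+\delta)\,d\mu,\qquad d\mu=(1+\|\tilde u\|_2^2)\,d\rho+(1+\|\bar x\|_2^2)\,dt.$$
This measure has no atoms, and its mass is bounded independently of $\rho$. Gronwall's lemma gives $D\le C\delta$, and (4) follows. □

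An example for (2) is the Cantor function obtained by keeping, at each step, the two end pieces of relative length $1/11$. Its exponent is $\log2/\log11<3/10$. In (1), the regularity bounds given by the proof are not uniform as $\varepsilon\to0$.

We end with the minimization problem of [1], now posed for the closed-loop system. Let $\mathcal Y$ be a nonempty set of pairs $y=(y_1,y_2)$ satisfying $(H_3)$, and compact in $\mathcal C(I,H)^2$. Let $\mathcal Z$ be a nonempty compact metric space. Suppose that the maps $f_j=f_j^z$ satisfy $(H_3)$ with the same $m$ for all $z\in\mathcal Z$, and are continuous in $z$ when their other arguments are fixed. This includes dependence on the values $z_1(s),z_2(t)$ of continuous controls, as in [1].

**Theorem 3.2.** *Under the assumptions of Theorem 2.3 or of Theorem 2.6, let $(u_{y,z},x_{y,z})$ be the solution associated to the deterministic controls $(y,z)$. If $\varphi:H\times H\to[0,+\infty]$ is lower semicontinuous, then*
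$$\min_{(y,z)\in\mathcal Y\times\mathcal Z}\mathbb E\,\varphi\big(u_{y,z}(T),x_{y,z}(T)\big)$$
*has an optimal solution. The expectation is omitted for a deterministic clock.*

*Proof.* Take a minimizing sequence $(y^n,z^n)$ converging to some $(\bar y,\bar z)$. Almost surely, all the corresponding solutions $(u_n,x_n)$ and $(\bar u,\bar x)$ exist on $I$. Fix such a realization of the clock, and put
$$D_n(t)=\sup_{[0,t]}\big(\|u_n-\bar u\|^2+\|x_n-\bar x\|^2\big),\qquad d\mu=(1+\|\bar u\|_2^2)\,d\rho+(1+\|\bar x\|_2^2)\,dt.$$
By (2.3),
$$D_n(t)\le C\int_0^tD_n\,d\mu+C\mu(I)\|y^n-\bar y\|_\infty^2+C\sum_{i=1}^2\int_I\big\|F_i^{z^n}(\bar u,\bar x)-F_i^{\bar z}(\bar u,\bar x)\big\|^2(dt+d\rho).$$
The second term tends to zero, and so does the third, by dominated convergence. Gronwall's lemma gives $D_n(T)\to0$ almost surely. By the lower semicontinuity of $\varphi$ and Fatou's lemma, $(\bar y,\bar z)$ is optimal. □
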